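\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bp}{\bar\pi}
\newcommand{\tn}{\widetilde{n}}
\newcommand{\zs}{z^\star}

\title{Adversarial Data Augmentation with Arbitrary Feature Maps\\
via Projected Newton Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study where adversarial data augmentation places its new examples in feature
space. Volpi et al.\ showed that, for a transport penalty $\gamma$, they lie
within $O(\gamma^{-2})$ of a Tikhonov regularized Newton step, provided the
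feature map is onto $\R^p$. This excludes every network whose last hidden layer
is rectified, bounded or normalized. We remove all hypotheses on the feature map
and gain an order of accuracy: each worst-case feature is an exact projection,
onto the set of attainable features, of a point within $O(\gamma^{-3})$ of the
Newton step. The bound is dimension free, and both its exponent and its constant
$4$ are optimal. After a Gaussian perturbation of the last layer, the distance
to the projection of the Newton step itself is $O(\gamma^{-1-2/q})$ in $L^q$ for
every feature map, and each of these exponents is optimal. For softmax losses
and confidently classified examples, we also find the sharp penalty threshold at
which the Newton description breaks down.
\end{abstract}

\section{Introduction}

A model trained on one population is often deployed on another, from which no
data were available in advance. Volpi et al.~\cite{Volpi} prepare for such
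shifts by training against nearby distributions, through the problem
\begin{equation}\label{eq:dro}
 \min_\theta\ \sup_P\ \bigl\{\E_P[\ell(\theta;(X,Y))]-\gamma D_\theta(P,P_0)\bigr\}.
\end{equation}
Here $P_0$ is the source distribution and $D_\theta$ is a quadratic transport
cost measured between the features $g(x)\in\R^p$ that the network computes. The
inner problem is solved one example at a time, and the solutions are added to the
training set.

The main theorem of~\cite{Volpi} identifies these solutions: their features agree
with a regularized Newton step on the loss, up to $O(\gamma^{-2})$. It assumes
that $\mathrm{Im}(g)=\R^p$. This fails after a ReLU, a sigmoid or a
normalization, and it fails for every continuous network on images with bounded
pixel values. Nor can the assumption just be deleted. If
$\mathrm{Im}(g)=[0,\infty)$, the source feature is $0$ and the loss is
$z\mapsto-z$, then the adversary stays at $0$ while the Newton step goes to
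$-1/\gamma$.

The natural repair is to project the Newton step onto $\mathrm{Im}(g)$. The
difficulty is that the image of a network can have corners, branches and holes, so
that the projection is discontinuous. Already with two ReLU units, the projected
step can miss the worst-case feature by $1/\gamma$, which is the order of the step
itself (Section~\ref{sec:examples}).

We show that the Newton description nevertheless holds for all feature maps, and to
higher order than in~\cite{Volpi}. Our main result (Theorem~\ref{thm:main}) places
the error before the projection: every worst-case feature is the projection of a
point within $O(\gamma^{-3})$ of the Newton step. We then show that the
discontinuities are rarely met. With Gaussian noise in the last layer, the error
after the projection is also $O(\gamma^{-3})$ in expectation, uniformly over all
images (Theorem~\ref{thm:smoothed}). For the softmax loss, we lower the admissible
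penalty to a sharp threshold that decreases with the confidence of the model, and
we compute the induced regularizer (Theorem~\ref{thm:softmax}).
Section~\ref{sec:examples} gives matching lower bounds.

\subsection*{Related work}

Problem~\eqref{eq:dro} builds on the adversarial training method of Sinha et
al.~\cite{Sinha} and the duality theory of Blanchet and Murthy~\cite{BM}. First-order
expansions of worst-case risk were developed by Gao et al.~\cite{Gao} and Bartl et
al.~\cite{Bartl}, and Shafiee et al.~\cite{Shafiee} bound it by higher-order
variation regularizers. Blanchet et al.~\cite{BMZ} describe worst-case
distributions on Euclidean space for losses of one linear score.
Sauldubois~\cite{Sauldubois} constructs expansions of every order for smooth
functionals, also on Euclidean space. We know of no earlier result that locates the
maximizer to third order when it is confined to an arbitrary set.

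In optimization terms, we compare a proximal step with a proximal Newton
step~\cite{LSS}. On convex sets the rate $\gamma^{-3}$ follows from a standard
argument, recalled in~\eqref{eq:convex}, and we do not claim it as new. Analyses of
nonconvex proximal steps usually rely on prox-regularity, as in Lewis and
Wright~\cite{LW}, which we do not have. We use instead the backward error viewpoint of
Wilkinson~\cite{Wilkinson}. The proof fits an ellipsoid inside a superlevel set, in
the spirit of Blaschke's rolling theorem~\cite{Blaschke}.

Theorem~\ref{thm:smoothed} is a smoothed analysis in the sense of Spielman and
Teng~\cite{ST}. It is well known that noise separates the best solutions of a discrete
linear problem~\cite{BV,Friedlander}. The closest continuous result is due to Carlier
et al.~\cite{CDM}, who bound the integrated oscillation of the subdifferential of a
convex function through its Laplacian. We use the same principle, implemented by
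Gaussian smoothing (see~\cite{DBW}). This handles objectives that are nonlinear in the
noise and gives polynomial dependence on the dimension. The threshold in
Theorem~\ref{thm:softmax} comes from an inequality of Kearns and Saul~\cite{KS,BK}.

\section{Method}

Fix the network and a labeled example $(x_0,y_0)$. Let $g:\mathcal X\to\R^p$ be the
feature map, and write
\[
 \Z=\mathrm{Im}(g),\qquad z_0=g(x_0),\qquad f(z)=\ell(\theta;(z,y_0)).
\]
As in~\cite{Volpi}, the loss $f$ is defined on all of $\R^p$. The set $\Z$ can be any
set containing $z_0$. Unmarked norms are Euclidean norms or the associated operator
norms, and $\gamma>0$ throughout.

\paragraph{Worst-case features}
The dual form of~\eqref{eq:dro} replaces the loss at $(x_0,y_0)$ by the robust
surrogate
\begin{equation}\label{eq:surrogate}
 \phi_\gamma=\sup_{z\in\Z}h(z),\qquad h(z)=f(z)-\frac\gamma2\norm{z-z_0}^2 .
\end{equation}
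For $\epsilon\ge0$, an \emph{$\epsilon$-maximizer} is a point $\zs\in\Z$ with
$h(\zs)\ge\phi_\gamma-\epsilon$. These are exactly the features of the
$\epsilon$-optimal augmented examples of~\cite{Volpi}. A \emph{maximizer} is a
$0$-maximizer.

\paragraph{Projected Newton steps}
Let $b=\nabla f(z_0)$, $H=\nabla^2f(z_0)$ and $A=\gamma I-H$. When $A\succ0$, the
Tikhonov regularized Newton step ends at
\[
 n=z_0+A^{-1}b ,
\]
the point called $\widehat g_{\rm newton}$ in~\cite{Volpi}. We project in the norm
$\norm{u}_A=(u^\top Au)^{1/2}$. For $n'\in\R^p$, set
\[
 \Pi_\epsilon(n')=\Bigl\{z\in\Z:\ \tfrac12\norm{z-n'}_A^2\le
 \inf_{z'\in\Z}\tfrac12\norm{z'-n'}_A^2+\epsilon\Bigr\},\qquad \Pi=\Pi_0 .
\]
This norm is dictated by the second-order Taylor polynomial of $h$ at $z_0$,
\begin{equation}\label{eq:model}
 h_2(z)=f(z_0)+\tfrac12b^\top A^{-1}b-\tfrac12\norm{z-n}_A^2 ,
\end{equation}
which attains its maximum over $\Z$ exactly on $\Pi(n)$.

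\section{Theoretical Results}

We first describe the augmented examples, and then the regularizer that they induce.
The proofs are in Appendix~\ref{app:proofs}.

\subsection{Adaptive Data Augmentation}

For exact maximizers, our goal is the relation
\[
 \zs\in\Pi\bigl(n+O(\gamma^{-3})\bigr).
\]
We keep the two smoothness conditions of~\cite{Volpi}.

\begin{assumption}\label{as:one}
On $\R^p$, the function $f$ is $L_0$-Lipschitz and $\nabla f$ is $L_1$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:two}
On $\R^p$, the Hessian $\nabla^2f$ is $L_2$-Lipschitz.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:one} and~\ref{as:two} hold, let $g$ be any feature map, and let
$\gamma>L_1$. For every $\epsilon$-maximizer $\zs$ there is $\tn\in\R^p$ such that
\begin{equation}\label{eq:main}
 \zs\in\Pi_\epsilon(\tn)\qquad\text{and}\qquad
 \norm{\tn-n}\le\frac{4L_2\norm b^2}{(\gamma-L_1)^3}
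 +\frac{8L_2\,\epsilon}{(\gamma-L_1)^2}.
\end{equation}
If we only assume $\gamma>\lambda_{\max}(H)$, the same conclusion holds with the bound
\[
 \norm{\tn-n}\le\frac{4L_2}{\gamma-\lambda_{\max}(H)}
 \Bigl(\frac{2L_0}\gamma+\sqrt{\frac{2\epsilon}\gamma}\Bigr)^2 .
\]
\end{theorem}

Neither bound depends on $p$ or on $\Z$, and the second applies whenever
$\norm{\cdot}_A$ is a norm. If $\Z=\R^p$, then $\zs\in\Pi_\epsilon(\tn)$ means
$\norm{\zs-\tn}_A\le\sqrt{2\epsilon}$. For bounded $\epsilon$ we thus get
$\norm{\zs-n}=O(\sqrt{\epsilon/\gamma}+\gamma^{-3})$, where
\cite[Theorem~1]{Volpi} gives $O(\sqrt{\epsilon/\gamma}+\gamma^{-2})$.

For comparison, if $\Z$ is closed and convex, $\gamma>L_1$ and
$\Pi(n)=\{\widehat z\}$, the standard argument gives
\begin{equation}\label{eq:convex}
 \norm{\zs-\widehat z}\le\sqrt{\frac{2\epsilon}{\gamma-L_1}}
 +\frac{L_2\norm b^2}{2(\gamma-L_1)^3}.
\end{equation}
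Without convexity, no such bound holds at every parameter value
(Proposition~\ref{prop:relu}). Our next result recovers it on average over the last
layer. We take $\Z$ to be closed so that projections exist. This loses nothing, because
passing to the closure preserves $\phi_\gamma$ and keeps every $\epsilon$-maximizer.

\begin{assumption}\label{as:three}
The loss is $f(z)=\psi(W^\top z+c)$, where $\psi:\R^m\to\R$ is convex and both
$\nabla\psi$ and $\nabla^2\psi$ are $1$-Lipschitz. The entries of the weights
$W\in\R^{p\times m}$ and the biases $c\in\R^m$ are independent Gaussians with arbitrary
means and variance $\sigma^2>0$.
\end{assumption}

The conditions on $\psi$ hold for the softmax loss
$\psi(s)=\log\sum_je^{s_j}-s_{y_0}$ (Appendix~\ref{app:softmax}) and for the squared
loss $\frac12\norm{s-y_0}^2$. Define
\[
 a=\norm{\nabla\psi(W^\top z_0+c)},\qquad
 D=\sup\bigl\{\norm{\zs-\widehat z}:\ \zs\text{ an $\epsilon$-maximizer},\
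 \widehat z\in\Pi(n)\bigr\}.
\]
Since $A$ need not be positive definite for very large weights, we work on the event
$\Omega=\{\norm W\le B\}$. By the usual Gaussian bound, $\Omega$ has probability at
least $1-e^{-t^2/2}$ when $B=\norm{\E W}+\sigma(\sqrt p+\sqrt m+t)$ and $t\ge0$.

\begin{theorem}\label{thm:smoothed}
Let Assumption~\ref{as:three} hold, and let $\Z$ be any closed set containing $z_0$. Let
$B>0$, $\gamma\ge32B^2$ and
$\kappa=\max\{1,\,B\sqrt{p(1+\norm{z_0}^2)}/\sigma\}$. Then
\[
 \E[D\,\ind_\Omega]\le\frac{1024\,\kappa B^5\,\E[a^2]}{\gamma^3}
 +32\sqrt{\frac{\kappa\epsilon}\gamma}.
\]
For the softmax loss with $\epsilon=0$, and every $1\le q<\infty$,
\begin{equation}\label{eq:moments}
 \E[D^q\,\ind_\Omega]^{1/q}\le\frac{12B}{\gamma}
 \Bigl(\frac{171\,\kappa B^4}{\gamma^2}\Bigr)^{1/q}.
\end{equation}
\end{theorem}

Thus the mean error has the same orders in $\gamma$ and $\epsilon$ as
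in~\eqref{eq:convex}, whatever the geometry of $\Z$. No randomness of the data is used.
The bound can therefore be averaged over any fixed training set, where it controls the
expected $1$-Wasserstein distance, on $\Omega$, between the augmented features and the
projected Newton steps.

\subsection{Data-Dependent Regularization}

Now let $f$ be the softmax loss with fixed weights $W=(w_1,\dots,w_m)$ and fixed biases,
which may be zero. Let $\pi_j(z)$ be the predicted probability of class $j$. Then
$b=\sum_j\pi_j(z_0)w_j-w_{y_0}$, and $H$ is the covariance matrix of $w_J$ for
$J\sim\pi(z_0)$. We show that $\phi_\gamma-f(z_0)$ is close to
\begin{equation}\label{eq:reg}
 \mathcal R_\gamma=\tfrac12b^\top A^{-1}b-\tfrac12\inf_{z\in\Z}\norm{z-n}_A^2 .
\end{equation}
To leading order the first term is $\norm b^2/(2\gamma)$, the regularizer found
in~\cite[Theorem~2]{Volpi}.\footnote{The factor $1/2$ appears in the proof of that
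theorem but is missing from its statement.} The second term removes the part of the
penalty that comes from features the network cannot produce.

Write $\bp=1-\pi_{y_0}(z_0)$ and $\Delta=\max_{j,k}\norm{w_j-w_k}$, and assume
$\Delta>0$. For $\bp<1/2$, define
\[
 \gamma_c=\frac{(1-2\bp)\,\Delta^2}{2\log\bigl((1-\bp)/\bp\bigr)} .
\]

\begin{theorem}\label{thm:softmax}
Let $f$ be the softmax loss, and suppose that $\bp\le1/5$.
\begin{enumerate}
\item[(a)] Let $g$ be any feature map, let $\gamma>\gamma_c$, and put
$\vartheta=\bp\Delta^2/(\gamma-\gamma_c)$. Then $A\succ0$,
$\norm{n-z_0}\le\vartheta/\Delta$, and every maximizer belongs to $\Pi(\tn)$ for some
$\tn$ with
\[
 \norm{\tn-n}\le\frac{16\,\vartheta^3e^{2\vartheta}}\Delta .
\]
Moreover,
$|\phi_\gamma-f(z_0)-\mathcal R_\gamma|\le11\,\bp\,\vartheta^3e^{2\vartheta}$.
\item[(b)] If $m=2$, $\Z=\R^p$ and $\gamma\le\gamma_c$, then every maximizer satisfies
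\[
 \norm{\zs-z_0}\ge\frac2\Delta\log\frac{1-\bp}{\bp}
 \qquad\text{and}\qquad \pi_{y_0}(\zs)\le\bp .
\]
\end{enumerate}
\end{theorem}

To see that the threshold is sharp, fix $\Delta$ and let $\bp\to0$. At
$\gamma=(1+\eta)\gamma_c$, with $\eta>0$ fixed, we have
$\vartheta=O(\bp\log(1/\bp))\to0$, and the error in (a) is cubic in this quantity. At
$\gamma=\gamma_c$ the length of the Newton step still tends to zero, but the displacement
in (b) tends to infinity.

The softmax result of~\cite{Volpi} requires
$\gamma>2\max_j\norm{w_j}\sum_k\norm{w_k}$, a quantity that is at least $\Delta^2$. In
contrast, $\gamma_c\sim\Delta^2/(2\log(1/\bp))$. For two classes $h$ is concave only when
$\gamma\ge\Delta^2/4$, so part (a) also covers nonconcave inner problems.

\section{Examples}\label{sec:examples}

The following examples in the plane show that the rates above cannot be improved.

\subsection{Results on General Feature Maps}

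Any set is the image of a feature map, for instance its own inclusion into $\R^p$. We
therefore specify $\Z$ directly.

\begin{proposition}\label{prop:sharp}
Let $p=2$ and $z_0=0$.
\begin{enumerate}
\item[(a)] For each $\eta>0$ there is a loss satisfying Assumptions~\ref{as:one}
and~\ref{as:two}, with $\norm b=1$ and $L_2\le1+\eta$, that has the following property.
For all large $\gamma$ there are a set $\Z\ni0$ and a maximizer $\zs$ such that
$\zs\in\Pi(\tn)$ implies $\norm{\tn-n}\ge4/(\gamma^3+2\gamma)$.
\item[(b)] For each $\gamma\ge2$ there are a loss, with $L_0,L_1,L_2$ bounded by a
universal constant, and a set $\Z\ni0$ with the following property. Let $n'\in\R^2$ and
$M\succ0$ be arbitrary. If every maximizer is a $\norm{\cdot}_M$-nearest point of $\Z$ to
some point within Euclidean distance $\delta$ of $n'$, then $\delta\ge1/(12\gamma^3)$.
\end{enumerate}
\end{proposition}

By (a), the constant $4$ in~\eqref{eq:main} is optimal. By (b), no other step and no other
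quadratic metric achieves a better order than $\gamma^{-3}$, even if both are chosen with
full knowledge of the loss and of $\Z$.

\subsection{Results on a ReLU Network}

\begin{proposition}\label{prop:relu}
Let $g(x)=(\max\{x,0\},\max\{-x,0\})$ for $x\in\R$, and let $x_0=0$. Take the softmax loss
with $m=3$ and $y_0=1$, under Assumption~\ref{as:three}, and fix $B\ge3$. There is $c_0>0$
such that, for all large $\gamma$, the following has probability at least
$c_0\gamma^{-2}$: the event $\Omega$ occurs, and every maximizer is at distance at least
$1/\gamma$ from every point of $\Pi(n)$.
\end{proposition}

It follows that $\E[D^q\ind_\Omega]^{1/q}\ge c_0^{1/q}\gamma^{-1-2/q}$, which
matches~\eqref{eq:moments} for every $q$. For general feature maps, the distance to the
projected Newton step thus has exact order $\gamma^{-3}$ in the mean, $\gamma^{-2}$ in the
root mean square, and $\gamma^{-1}$ in the worst case over bounded weights.

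\section{Conclusions and Future Work}

The Newton interpretation of adversarial data augmentation needs no hypothesis on the
feature map once a projection is included, and its optimal accuracy is $\gamma^{-3}$. Like
the theorem of Volpi et al., our results concern exact or approximate global maximizers.
They do not show that gradient ascent on the inputs finds one. We also do not know the best
dependence on $p$ in Theorem~\ref{thm:smoothed}, or whether the noise of training, which is
correlated with the feature map, can replace the independent noise used there.

\appendix
\section{Proofs}\label{app:proofs}

Throughout, $R=h-h_2$ is the Taylor remainder. It satisfies $R(z_0)=0$,
$\nabla R(z_0)=0$ and $\nabla^2R=\nabla^2f-H$.

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following local statement, proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
Let $f\in C^2(\R^p)$ and $A\succeq\mu I$ with $\mu>0$. Let $K$ be a closed Euclidean ball of
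radius $\rho$ that contains $\{z\in\R^p:h(z)\ge h(z_0)-\epsilon\}$, and suppose that
$\norm{\nabla^2f(z)-H}\le L\norm{z-z_0}$ on $K$. Then every $\epsilon$-maximizer belongs to
$\Pi_\epsilon(\tn)$ for some $\tn$ with $\norm{\tn-n}\le4L\rho^2/\mu$.
\end{lemma}

Suppose that $\nu=\gamma-L_1>0$. Then $A\succeq\nu I$ and
\begin{equation}\label{eq:upper}
 h(z_0+u)-h(z_0)\le b^\top u-\frac\nu2\norm u^2
 =\frac{\norm b^2}{2\nu}-\frac\nu2\norm{u-b/\nu}^2 .
\end{equation}
We can therefore take $K$ with center $z_0+b/\nu$ and
$\rho^2=\norm b^2/\nu^2+2\epsilon/\nu$. Lemma~\ref{lem:local} with $L=L_2$ and $\mu=\nu$
gives~\eqref{eq:main}.

For the second bound, $h(z_0+u)\ge h(z_0)-\epsilon$ implies
$\frac\gamma2\norm u^2\le L_0\norm u+\epsilon$. Take $K$ with center $z_0$ and
$\rho=2L_0/\gamma+\sqrt{2\epsilon/\gamma}$, and take $\mu=\gamma-\lambda_{\max}(H)$. \qed

\medskip
For completeness we also derive~\eqref{eq:convex}. Let $\bar z$ maximize the $\nu$-strongly
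concave function $h$ on the closed convex set $\Z$. Then
$\norm{\zs-\bar z}\le\sqrt{2\epsilon/\nu}$. The optimality conditions for $\bar z$ and
$\widehat z$ give
\[
 \nu\norm{\bar z-\widehat z}^2
 \le(\nabla h(\widehat z)-\nabla h(\bar z))^\top(\bar z-\widehat z)
 \le\nabla R(\widehat z)^\top(\bar z-\widehat z).
\]
Testing the condition for $\widehat z$ against $z_0$ gives
$\norm{\widehat z-z_0}\le\norm b/\nu$. Hence
$\norm{\nabla R(\widehat z)}\le L_2\norm b^2/(2\nu^2)$, and~\eqref{eq:convex} follows.

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Let $\zs$ be an $\epsilon$-maximizer. Since $z_0\in\Z$, we have
$h(\zs)\ge h(z_0)-\epsilon$, so both $z_0$ and $\zs$ lie in $K$. Every point of $K$ is within
$2\rho$ of $z_0$. Integrating along segments from $z_0$ gives
\begin{equation}\label{eq:remainder}
 \norm{\nabla^2R}\le2L\rho,\qquad \norm{\nabla R}\le2L\rho^2,\qquad
 |R|\le\tfrac43L\rho^3\qquad\text{on }K .
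\end{equation}
Put $\delta=2L\rho/\mu$. On $K$ we have $\nabla^2h=-A+\nabla^2R\succeq-(1+\delta)A$. Hence the
quadratic
\[
 Q(z)=h(\zs)+\nabla h(\zs)^\top(z-\zs)-\frac{1+\delta}2\norm{z-\zs}_A^2
\]
satisfies $Q\le h$ on $K$. Let $\tn$ be the point where $Q$ is largest on $\R^p$, so that
\begin{equation}\label{eq:center}
 (1+\delta)A(\tn-\zs)=\nabla h(\zs),\qquad
 Q(z)=Q(\tn)-\frac{1+\delta}2\norm{z-\tn}_A^2 .
\end{equation}

We claim that the ellipsoid $E=\{z\in\R^p:Q(z)\ge Q(\zs)\}$ is contained in $K$. If
$\tn=\zs$, then $E=\{\zs\}$ and this is clear. Otherwise $E$ is the closure of the open convex
set $E^\circ=\{Q>Q(\zs)\}$. Outside $K$ we have $h<h(z_0)-\epsilon$. By continuity,
\[
 Q\le h\le h(z_0)-\epsilon\le h(\zs)=Q(\zs)\qquad\text{on }\partial K ,
\]
so $E^\circ$ does not meet $\partial K$. For small $t>0$, the point $\zs+t(\tn-\zs)$ lies in
$E^\circ$. Its $h$-value exceeds $h(\zs)$, because $\nabla h(\zs)^\top(\tn-\zs)>0$
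by~\eqref{eq:center}, so it also lies in $K$. Since $E^\circ$ is connected, it is contained in
$K$, and the claim follows.

Now let $z\in\Z$. If $z\in K$, then $Q(z)\le h(z)\le Q(\zs)+\epsilon$. If $z\notin K$, then
$Q(z)<Q(\zs)$ by the claim. In view of~\eqref{eq:center}, this proves
$\zs\in\Pi_{\epsilon/(1+\delta)}(\tn)\subseteq\Pi_\epsilon(\tn)$.

It remains to locate $\tn$. The points $\zs$ and $2\tn-\zs$ both lie in $E\subseteq K$, so
$\norm{\zs-\tn}\le\rho$. Substituting $\nabla h(\zs)=A(n-\zs)+\nabla R(\zs)$
in~\eqref{eq:center} yields
\[
 \tn-n=A^{-1}\nabla R(\zs)+\delta(\zs-\tn).
\]
Each term on the right has norm at most $2L\rho^2/\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:smoothed}}

The idea is that two distant, nearly optimal points force the optimal value to bend as a
function of the weights, while a Lipschitz convex function can bend only a little on average.

\paragraph{Conditioning}
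Let $\chi^2=1+\norm{z_0}^2$ and $\tau=\sigma/\chi$. The map $T:\xi\mapsto(\xi,-z_0^\top\xi)$ from
$\R^p$ to $\R^{p+1}$ has norm $\chi$, so $\sigma^2I-\tau^2TT^\top\succeq0$. Applying this to each
column of $W$ together with its bias, we may realize the law of $(W,c)$ as
\[
 (W,c)=(W',c')+\tau(\Xi,-\Xi^\top z_0),
\]
where $\Xi\in\R^{p\times m}$ has independent standard Gaussian entries and is independent of the
Gaussian pair $(W',c')$. The vector $s=W^\top z_0+c$ does not depend on $\Xi$.

Condition on $(W',c')$. This fixes $s$, $a$, and a unit vector $v$ with $\nabla\psi(s)=av$.
Condition also on $\Xi(I-vv^\top)$, which is independent of $\xi=\Xi v\sim N(0,I_p)$. Then
$W=W(\tau\xi)$, where $W(w)=W_0+wv^\top$ for a fixed matrix $W_0$. In the variable $u=z-z_0$, the
objective is
\[
 h_w(u)=\psi\bigl(s+W(w)^\top u\bigr)-\frac\gamma2\norm u^2 .
\]
We identify $\Omega$ with $\{w:\norm{W(w)}\le B\}$, which we may assume is nonempty. It suffices
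to prove the first bound of the theorem conditionally, with $a^2$ in place of $\E[a^2]$.

\paragraph{Localization}
On $\Omega$, the gradient and the Hessian of $f$ are Lipschitz with constants $B^2$ and $B^3$, and
$\norm b\le aB$. Inequality~\eqref{eq:upper} holds for both $h$ and $h_2$ with
$\nu=31\gamma/32$. Hence every $\epsilon$-maximizer and every point of $\Pi(n)$ satisfies
\begin{equation}\label{eq:radius}
 \norm u\le\frac{2aB}\nu+\sqrt{\frac{2\epsilon}\nu}
 \le4\max\Bigl\{\frac{aB}\gamma,\sqrt{\frac\epsilon\gamma}\Bigr\}.
\end{equation}
Since $\Z$ is closed, the supremum defining $D$ is attained, and $D$ is upper semicontinuous in
the parameters on $\Omega$. In particular it is measurable.

If $\epsilon\ge a^2B^2/\gamma$, then $D\le8\sqrt{\epsilon/\gamma}$ on $\Omega$ and we are done.
Otherwise $a>0$, and all the points in~\eqref{eq:radius} lie in the compact set
\[
 U=\{u\in\Z-z_0:\norm u\le r\},\qquad r=4aB/\gamma .
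\]
Note that $Br\le a/8$.

The function $w\mapsto h_w(u)$ is convex, with gradient
\[
 G_w(u)=\alpha_w(u)\,u,\qquad \alpha_w(u)=v^\top\nabla\psi\bigl(s+W(w)^\top u\bigr).
\]
For $w\in\Omega$, the function $\alpha_w$ is $B$-Lipschitz and $\alpha_w(0)=a$. Therefore, for
$u,u'\in U$,
\begin{equation}\label{eq:twist}
 \norm{G_w(u)}\le2ar,\qquad
 \norm{G_w(u)-G_w(u')}\ge(a-2Br)\norm{u-u'}\ge\tfrac34a\norm{u-u'} .
\end{equation}
For all $w\in\R^p$, define
\[
 \Phi(w)=\sup_{w'\in\Omega,\ u\in U}\bigl\{h_{w'}(u)+G_{w'}(u)^\top(w-w')\bigr\}.
\]
Convexity of $w\mapsto h_w(u)$ gives $\Phi(w)\le\max_Uh_w$, with equality when $w\in\Omega$. The
function $\Phi$ is convex, and it is $2ar$-Lipschitz by~\eqref{eq:twist}.

\paragraph{Second differences}
Let $\xi'\sim N(0,I_p)$ be independent of $\xi$. For $t>0$ put
$J_t(w)=\E\,\Phi(w+t\xi')-\Phi(w)$. By Jensen's inequality, $J_t\ge0$ everywhere.

Fix $w\in\Omega$, and let $u^\star,\widehat u\in U$ correspond to a pair $\zs,\widehat z$ that
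attains $D$. On the ball of radius $r$ about $z_0$, the remainder $R$ is Lipschitz with constant
\[
 \beta=B^3r^2/2=8a^2B^5/\gamma^2 .
\]
Since $h_2(\widehat z)\ge h_2(\zs)$, we get $h_w(\widehat u)\ge h_w(u^\star)-\beta D$. Hence
$h_w(u^\star)+h_w(\widehat u)\ge2\Phi(w)-2\epsilon-\beta D$. In the definition of
$\Phi(w\pm t\xi')$, take $w'=w$, and use $u^\star$ for one sign and $\widehat u$ for the other. The
better of the two assignments gives
\[
 \Phi(w+t\xi')+\Phi(w-t\xi')-2\Phi(w)
 \ge t\,\bigl|(G_w(u^\star)-G_w(\widehat u))^\top\xi'\bigr|-\beta D-2\epsilon .
\]
A standard Gaussian has mean absolute value greater than $2/3$. Taking expectations and
using~\eqref{eq:twist}, we obtain $2J_t(w)\ge(ta/2-\beta)D-2\epsilon$. Thus, for $t\ge4\beta/a$ and
every $w\in\R^p$,
\begin{equation}\label{eq:pointwise}
 D\,\ind_\Omega\le\frac{8\,(J_t(w)+\epsilon)}{ta}.
\end{equation}

\paragraph{Averaging}
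The vector $\tau\xi+t\xi'$ has the law of $\sqrt{\tau^2+t^2}\,\xi$. Put $k=\kappa/B$, so that
$k\ge\sqrt p/\tau$. The Lipschitz bound on $\Phi$ gives
\[
 \E\,J_t(\tau\xi)=\E\bigl[\Phi(\sqrt{\tau^2+t^2}\,\xi)-\Phi(\tau\xi)\bigr]
 \le2ar\,\frac{t^2}{2\tau}\,\E\norm\xi\le ark\,t^2 .
\]
Take $t=4\beta/a+\sqrt{\epsilon/(ark)}$ in~\eqref{eq:pointwise}. Since $rk/a=4\kappa/\gamma$,
\[
 \E[D\,\ind_\Omega]\le8rkt+\frac{8\epsilon}{ta}
 \le32\beta\,\frac{rk}a+16\sqrt{\frac{\epsilon rk}a}
 =\frac{1024\,\kappa a^2B^5}{\gamma^3}+32\sqrt{\frac{\kappa\epsilon}\gamma}.
\]
Removing the conditioning proves the first bound.

For the softmax loss, $a\le\sqrt2$. When $\epsilon=0$, inequality~\eqref{eq:radius} then gives
$D\le12B/\gamma$ on $\Omega$. Therefore
$\E[D^q\ind_\Omega]\le(12B/\gamma)^{q-1}\cdot2048\,\kappa B^5/\gamma^3$, which
implies~\eqref{eq:moments}. \qed

\subsection{Proof of Theorem~\ref{thm:softmax}}\label{app:softmax}

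We first recall the derivatives of the softmax loss $\psi$. Its second and third derivatives in a
direction $v$ are the variance and the third central moment of $v_J$, where $J$ is drawn from the
predicted probabilities. A random variable with range $l$ has variance at most $l^2/4$, and its
third central moment is at most $l$ times its variance in absolute value. Also, the Euclidean
operator norm of a symmetric multilinear form is attained on the diagonal. For a unit vector $v$ we
have $l\le\sqrt2$, so $\psi$ satisfies the conditions in Assumption~\ref{as:three}.

\begin{lemma}[Kearns and Saul~\cite{KS}; see~\cite{BK} for a proof]\label{lem:KS}
For $0<\bp<1/2$ and $x\in\R$,
\[
 \log(1-\bp+\bp e^x)\le\bp x+\frac{1-2\bp}{4\log((1-\bp)/\bp)}\,x^2 .
\]
\end{lemma}

At $x_c=2\log((1-\bp)/\bp)$, both sides equal $x_c/2$.

\paragraph{Part (a)}
Put $d_j=w_j-w_{y_0}$ and $\nu=\gamma-\gamma_c$. By Lemma~\ref{lem:KS},
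\begin{align*}
 f(z_0+u)-f(z_0)&=\log\Bigl(1-\bp+\sum_{j\ne y_0}\pi_j(z_0)e^{d_j^\top u}\Bigr)\\
 &\le\log\bigl(1-\bp+\bp e^{\Delta\norm u}\bigr)
 \le\bp\Delta\norm u+\frac{\gamma_c}2\norm u^2 .
\end{align*}
Since $d_{y_0}=0$, we have $\norm b\le\bp\Delta$ and $\lambda_{\max}(H)\le\bp\Delta^2$. Moreover
$\bp\Delta^2\le\gamma_c$. Indeed, with $t=(1-\bp)/\bp$ this reads $2\log t\le t-1$, which holds for
$t\ge4$. Hence $A\succeq\nu I$ and $\norm{n-z_0}\le\bp\Delta/\nu=\vartheta/\Delta$.

These bounds show that $h(z_0+u)$ and $h_2(z_0+u)$ are both at most
$f(z_0)+\bp\Delta\norm u-\frac\nu2\norm u^2$. Both functions are therefore less than $f(z_0)$
outside the ball $K$ with center $z_0$ and radius $\rho=2\vartheta/\Delta$.

For $z=z_0+u\in K$, the sum $S=\sum_{j\ne y_0}\pi_j(z_0)e^{d_j^\top u}$ is at most
$\bp e^{2\vartheta}$, and so
\[
 1-\pi_{y_0}(z)=\frac S{1-\bp+S}
 \le\frac{\bp e^{2\vartheta}}{1-\bp+\bp e^{2\vartheta}}\le\bp e^{2\vartheta}.
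\]
For a unit vector $v\in\R^p$ and $J\sim\pi(z)$, the variable $d_J^\top v$ has range at most $\Delta$
and variance at most $\Delta^2(1-\pi_{y_0}(z))$. Thus the third derivative of $f$ has norm at most
$L=\bp\Delta^3e^{2\vartheta}$ on $K$. Lemma~\ref{lem:local}, with $\epsilon=0$ and $\mu=\nu$, gives
\[
 \norm{\tn-n}\le4L\rho^2/\nu=16\,\vartheta^3e^{2\vartheta}/\Delta .
\]
Finally, $\sup_\Z h_2=f(z_0)+\mathcal R_\gamma$ by~\eqref{eq:model}. The suprema of $h$ and $h_2$
over $\Z$ can both be restricted to $\Z\cap K$. By~\eqref{eq:remainder}, they differ by at most
$\frac43L\rho^3=\frac{32}3\bp\,\vartheta^3e^{2\vartheta}$.

\paragraph{Part (b)}
Let $d$ be the nonzero vector among $d_1,d_2$, so that $\norm d=\Delta$. The loss is an increasing
function of $d^\top z$. Every maximizer therefore has the form $z_0+xd/\Delta^2$ with $x\ge0$. At
such a point,
\[
 h-h(z_0)=\log(1-\bp+\bp e^x)-\frac{\gamma x^2}{2\Delta^2}
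 \le\bp x+\frac{(\gamma_c-\gamma)x^2}{2\Delta^2}.
\]
The right side is strictly increasing for $x\ge0$, and equality holds at $x_c$. So every maximizer
has $x\ge x_c$. This gives $\norm{\zs-z_0}\ge x_c/\Delta$ and
$\pi_{y_0}(\zs)\le(1-\bp)e^{-x_c/2}=\bp$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Identify $\R^2$ with $\mathbb C$. The third derivative of $\frac16\operatorname{Re}z^3$ is the form
$(u,u',u'')\mapsto\operatorname{Re}(uu'u'')$, which has norm $1$. Fix a smooth function
$\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $0<t\le1$, let
\[
 C_t(z)=\tfrac16\,\zeta(t\log\norm z)\operatorname{Re}z^3,\qquad C_t(0)=0 .
\]
This function is smooth, has compact support, and equals $\frac16\operatorname{Re}z^3$ on the unit
disc. For $j=1,2,3$, the $j$-th derivative of $\zeta(t\log\norm z)$ is $O(t\norm z^{-j})$. By the
product rule, the third derivative of $C_t$ has norm at most $1+O(t)$ everywhere.

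\paragraph{Part (a)}
Take $f(z)=z_1+C_t(z)$, with $t$ so small that $L_2\le1+\eta$. Then $b=(1,0)$, $A=\gamma I$ and
$n=(1/\gamma,0)$. Let $\gamma>2$ and $\zs=(2/\gamma,0)$. At $\zs$,
\[
 h=\frac4{3\gamma^3}>h(0),\qquad \partial_1h=-1+\frac2{\gamma^2},\qquad
 \partial_2h=0,\qquad \partial_{22}h=-\gamma-\frac2\gamma .
\]
By the implicit function theorem, the level curve of $h$ through $\zs$ is locally
\[
 z_1=\frac2\gamma-\frac{z_2^2}{2r_0}+o(z_2^2),\qquad
 r_0=\frac{\gamma^2-2}{\gamma(\gamma^2+2)} .
\]
Let $\Z$ consist of $0$ and a short arc of this curve around $\zs$. Then $\zs$ is a maximizer. Along
the arc,
\[
 \norm{z-\tn}^2-\norm{\zs-\tn}^2
 =-2\tn_2z_2+\Bigl(1-\frac{2/\gamma-\tn_1}{r_0}\Bigr)z_2^2+o(z_2^2).
\]
If $\zs\in\Pi(\tn)$, this expression is nonnegative, so $\tn_2=0$ and $\tn_1\ge2/\gamma-r_0$. Hence
$\norm{\tn-n}\ge1/\gamma-r_0=4/(\gamma^3+2\gamma)$.

\paragraph{Part (b)}
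Let $\bar z=(1/\gamma,0)$ and $f(z)=z_1+C_1(z-\bar z)$. The constants $L_0,L_1,L_2$ of this loss do
not depend on $\gamma$. For $\norm u\le1$,
\[
 h(\bar z+u)=\frac1{2\gamma}-\frac\gamma2\norm u^2+\frac16\operatorname{Re}u^3 .
\]
Put $r_-=1/\gamma$. By the intermediate value theorem, there is $r_+\in(r_-,2r_-)$ with
$\frac\gamma2r_+^2-\frac16r_+^3=\frac\gamma2r_-^2+\frac16r_-^3$. Rearranging and dividing by
$r_++r_-$ gives
\[
 r_+-r_-=\frac{r_+^2-r_+r_-+r_-^2}{3\gamma}\ge\frac1{3\gamma^3}.
\]
Let $\omega$ be a primitive cube root of unity, and let $\Z$ consist of the six points
$z_j^\pm=\bar z\pm r_\pm\omega^j$, $j=1,2,3$. One of them is $z_3^-=0$. The function $h$ takes the
same value at all six, so they are all maximizers.

Rescale $M$ so that $\norm M=1$, and put $P(z)=\norm{z-n'}_M^2$. By hypothesis, $z_j^+$ is a nearest
point to some $n_j$ with $\norm{n_j-n'}\le\delta$. Comparing it with $z_j^-$ gives
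\[
 P(z_j^+)-P(z_j^-)\le2(n_j-n')^\top M(z_j^+-z_j^-)\le2\delta(r_++r_-).
\]
The average of $P(z_j^\pm)$ over $j$ is $P(\bar z)+\frac12r_\pm^2\operatorname{tr}M$, and
$\operatorname{tr}M\ge1$. Hence $\frac12(r_+^2-r_-^2)\le2\delta(r_++r_-)$, and so
$\delta\ge(r_+-r_-)/4\ge1/(12\gamma^3)$. \qed

\subsection{Proof of Proposition~\ref{prop:relu}}

Here $z_0=0$, and $\Z$ is the union of the rays $\{te_i:t\ge0\}$, $i=1,2$. Write
\[
 f(te_i)=f(0)+b_it+\tfrac12H_{ii}t^2+\tfrac16T_it^3+O(t^4),
\]
where the coefficients are smooth functions of $(W,c)$. At the parameter value
\[
 W^\circ=\begin{pmatrix}-1&-1&2\\-1&\frac12&\frac12\end{pmatrix},\qquad c^\circ=0,
\]
the predicted probabilities are uniform, and $b_1=b_2=1$, $T_1=2$, $T_2=-1/4$. Also
$\norm{W^\circ}<3$. Choose a closed cube $V$ centered at $(W^\circ,c^\circ)$ on which $\norm W\le3$,
$b_i\ge0.9$ and $T_1b_1^3-T_2b_2^3\ge2$. The estimates below are uniform on $V$ as
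$\gamma\to\infty$.

On ray $i$, each of $h$ and $h_2$ is strongly concave and has its maximum at a point
$t=b_i/\gamma+O(\gamma^{-2})$. The maximum of $h_2-f(0)$ on this ray is
\[
 v_i=\frac{b_i^2}{2(\gamma-H_{ii})}.
\]
The difference between the maxima of $h$ and $h_2$ lies between the values of $R$ at the two
maximizing points. Hence the maximum of $h-f(0)$ on ray $i$ is
\[
 v_i+\frac{T_ib_i^3}{6\gamma^3}+O(\gamma^{-4}).
\]
Put $F_\gamma=\gamma(v_2-v_1)$, and suppose that
\begin{equation}\label{eq:window}
 0<F_\gamma<\frac1{6\gamma^2}.
\end{equation}
For large $\gamma$, the maximum of $h_2$ over $\Z$ is then attained only on the second ray, and that
of $h$ only on the first. The two points are at distance at least
$0.9\sqrt2/\gamma-O(\gamma^{-2})\ge1/\gamma$.

It remains to bound the probability of~\eqref{eq:window}. In $C^1(V)$, the functions $F_\gamma$
converge to $F=(b_2^2-b_1^2)/2$. At the center of $V$ we have $F=0$ and
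$\partial F/\partial W_{21}=-2/3$. So $V$ contains a box on whose two faces normal to the
$W_{21}$-axis the function $F$ has opposite signs and is bounded away from zero. For large $\gamma$
the same holds, uniformly, for $F_\gamma$, and the functions $F_\gamma$ have a common Lipschitz
constant. Every segment parallel to that axis and joining the two faces thus contains an interval of
length at least $c_1\gamma^{-2}$ on which~\eqref{eq:window} holds, for a fixed $c_1>0$. The Gaussian
density is bounded below on $V$, and Fubini's theorem completes the proof. \qed

\end{document}
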